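\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{example}[theorem]{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\eps}{\varepsilon}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\inner}[2]{\langle#1,#2\rangle}
\DeclareMathOperator{\tr}{Tr}
\DeclareMathOperator{\dist}{dist}

\title{The Generalisation Benefit of Weight Sharing is a Tensor Rank}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Equivariant models are built by sharing weights, and their advantage in generalisation has been established by comparing them with fully or locally connected models. We compare them with \emph{every} architecture that shares no weights. In equivariant linear regression, the best asymptotic test error of least squares on such a linear network, of any depth and connectivity, is given exactly by the tensor rank of the equivariant layer. The resulting benefit is strict unless only one-dimensional representations are involved, but it vanishes in relative terms as the layer widens. For group convolutions it can be polynomially large if and only if the matrix multiplication exponent $\omega$ exceeds $2$. For stochastic gradient descent, the rank is replaced by the cost of schoolbook multiplication in the Fourier domain, which gives an unconditional polynomial benefit over all such networks. Finally, ReLU networks without weight sharing need $P^{\omega/2+o(1)}$ weights, and no more, to contain all group convolutional networks with $P$ parameters.
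\end{abstract}

\section{Introduction}
\citet{EZ} gave an exact account of the benefit of equivariance in linear regression. Let a compact group act on inputs in $\R^d$ and outputs in $\R^k$ with characters $\chi_\phi$ and $\chi_\psi$. Given $n>d+1$ examples with noise variance $\sigma^2$, they showed that making the least-squares predictor equivariant lowers its expected test error by
\begin{equation}\label{eq:ez}
\sigma^2\,\frac{dk-(\chi_\psi|\chi_\phi)}{n-d-1}.
\end{equation}
Here $(\chi_\psi|\chi_\phi)$ counts the parameters of the equivariant layer and $dk$ counts those of a dense one.

A dense layer is only one of the alternatives to weight sharing. A competitor may be deep and sparse, and may contain skip connections, pooling or fixed transforms. This matters. Cyclic convolutions are block diagonal in the Fourier basis, so a network with at most $2d$ unshared weights contains all of them and already collects nearly the whole of the benefit~\eqref{eq:ez}. To learn what weight sharing itself is worth, one has to compare it with the best architecture that does without it.

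This paper makes that comparison. The answer is expressed through the complexity of matrix multiplication, and it depends on how the competitor is trained: least squares can profit from fast algorithms such as Strassen's, while plain stochastic gradient descent (SGD) cannot.

\subsection{Our Contributions}
Call a network \emph{untied} if each trainable weight sits on a single edge. Let $S$ be the space of equivariant linear maps and let $R(S)$ be the tensor rank of the bilinear map $(\Theta,x)\mapsto\Theta^\top x$ on $S\times\R^d$. Our first main result, Theorem~\ref{thm:ls}, concerns untied linear networks that can represent $S$. For almost every equivariant target, the generalisation benefit over the best of them under least squares is
\[
\sigma^2\,\frac{R(S)-(\chi_\psi|\chi_\phi)+o(1)}{n}.
\]

Our second main result, Theorem~\ref{thm:sgd}, treats SGD with polynomially decaying step sizes. Up to a factor of $4$, the role of $R(S)$ is now played by
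\[
N(S)=\sum_\rho d_\rho\dim S_\rho ,
\]
where $S_\rho$ is the part of $S$ belonging to the real irreducible representation $\rho$ of dimension $d_\rho$. The lower bound holds for every untied linear network whose weights stay bounded, with any initialisation and a separate learning rate for each weight.

The table shows the coefficient of $\sigma^2/n$ in the excess test error in three cases. The last row is an ordinary convolution with $c$ channels, $M$ positions and filter size $s$.
\begin{center}
\begin{tabular}{lcccc}
\toprule
 & Shared & Best untied, & Best untied, & Dense\\
Layer & weights & least squares & SGD & \\
\midrule
Convolution on $C_d$ & $d$ & $d+\lfloor (d-1)/2\rfloor$ & $\asymp d$ & $d^2$\\
Convolution on $S_m$, $d=m!$ & $d$ & $d^{\omega/2+o(1)}$ & $d^{3/2-o(1)}$ & $d^2$\\
Local convolution, $c\to\infty$ & $sc^2$ & $(1+o(1))sc^2$ & $\asymp Mc^2$ & $M^2c^2$\\
\bottomrule
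\end{tabular}
\end{center}

Both theorems rest on one observation, made in Section~\ref{sec:structure}: wherever an untied network represents a typical element of $S$, its tangent space contains all of $S$ and is spanned by matrices of rank one. Section~\ref{sec:costs} evaluates $R$ and $N$, and Section~\ref{sec:benefit} proves the two theorems.

The optimal networks in these results have fixed weights that depend on the group. In Section~\ref{sec:nn} we turn to ReLU networks in which every weight is trainable. A single class of sparse networks, defined without reference to any group, contains all group convolutional networks with $P$ parameters once it is allowed $P^{\omega/2+o(1)}$ weights, and this exponent is exact.

\section{Related Work}
\paragraph{Implementations}
Group convolutional networks are due to \citet{CW}. Fast algorithms have often been written as networks: Fourier transforms by \citet{Mathieu} and \citet{Dao}, and bilinear algorithms for matrix multiplication by \citet{Tschannen}. The networks in our upper bounds are of these kinds and use the algorithms of \citet{BD} and \citet{Umans}. What we add is that they are statistically optimal among untied architectures.

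\paragraph{Learning and Generalisation}
Beyond \citet{EZ}, the closest results separate convolutional networks from fully connected ones \citep{LZA} and from locally connected ones \citep{WW,Lahoti}. \citet{Waber} and \citet{Mori} study the effect of weight sharing on training dynamics. In each of these works the untied competitor has a prescribed form. We know of no earlier lower bound on test error that covers all depths and connection patterns, nor of a link between the statistical value of weight sharing and $\omega$.

\paragraph{Techniques}
Extracting a bilinear algorithm from the low-order terms of a general computation goes back to \citet{Strassen}. We analyse least squares through tangent cones, following \citet{Chernoff} and \citet{Drton}. The variance formula for SGD is classical in non-degenerate problems \citep{Fabian,Pelletier}, and \citet{Ge} showed that polynomially decaying steps pay for ill-conditioning. Our contribution there is that untied networks cannot avoid this cost. The trace inequality we use for this has a counterpart in entanglement theory \citep{Hayashi}.

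\section{Preliminaries}
\paragraph{Notation}
For matrices, $\inner{\cdot}{\cdot}$ and $\norm{\cdot}$ are the Frobenius inner product and norm, and $\norm{\cdot}_{\mathrm{op}}$ is the operator norm. We write $\Pi_T$ for the orthogonal projection onto a subspace $T$. The cyclic and symmetric groups are $C_m$ and $S_m$. Constants $C_\eps$ depend only on $\eps>0$ and may change from line to line. The external results that we use are stated in Appendix~\ref{sec:facts}.

\paragraph{Regression}
Let $S\ne\{0\}$ be a linear subspace of $\R^{d\times k}$ and let $\Theta\in S$. Examples are drawn independently with
\[
X\sim\mathcal N(0,I_d),\qquad Y=\Theta^\top X+\xi,\qquad \xi\sim\mathcal N(0,\sigma^2I_k),
\]
where $\sigma>0$ and $\xi$ is independent of $X$. The predictor $x\mapsto F^\top x$ has excess test error $\norm{F-\Theta}^2$. The \emph{generalisation gap} between two predictors is $\Delta(F,F')=\norm{F-\Theta}^2-\norm{F'-\Theta}^2$. ``Almost every $\Theta$'' refers to Lebesgue measure on $S$.

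\paragraph{Equivariance}
The main theorems hold for every subspace $S$, and so for every linear scheme of weight sharing. The case of interest is an \emph{equivariant layer}
\[
S=\{\Theta:\phi(g)\Theta=\Theta\psi(g)\ \ \forall g\in\G\},
\]
where $\phi$ and $\psi$ are orthogonal representations of a compact group $\G$. Suppose that the real irreducible representation $\rho$ has dimension $d_\rho$ and occurs $m_\rho$ times in $\phi$ and $m'_\rho$ times in $\psi$. By Schur's lemma, in suitable orthonormal bases $S$ is block diagonal with blocks
\[
S_\rho=\R^{m_\rho\times m'_\rho}\otimes D_\rho .
\]
Here $D_\rho\subset\R^{d_\rho\times d_\rho}$ is the commutant of $\rho$. It is a division algebra of dimension $1$, $2$ or $4$, closed under transposition. We have $\dim S=(\chi_\psi|\chi_\phi)$.

\paragraph{Untied Networks}
An \emph{untied linear network} is a finite directed acyclic graph with $d$ input nodes and $k$ designated output nodes. Each non-input node computes a weighted sum of its parents. Each edge carries either a fixed real number or one of the trainable weights $w_1,\dots,w_p$, and no trainable weight is on two edges. The network computes $x\mapsto F(w)^\top x$, where $F(w)_{ij}$ is the sum, over paths from input $i$ to output $j$, of the product of the weights along the path. It \emph{covers} $S$ if $S\subset F(\R^p)$.

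\section{Tangent Spaces of Untied Networks}\label{sec:structure}
\subsection{Setup}
We attach two costs to $S$. The \emph{rank} $R(S)$ is the least number of rank-one matrices whose span contains $S$. This is one of the equivalent definitions of the tensor rank of $(\Theta,x)\mapsto\Theta^\top x$ \citep[Chapter 14]{BCS}.

For the second cost, call an operator $K$ on $\R^{d\times k}$ \emph{separable} if $K=\sum_eA_e\inner{A_e}{\cdot}$ for finitely many matrices $A_e$ of rank at most one. Its range is the span of the $A_e$. Writing $\lambda(K)$ for its least non-zero eigenvalue, set
\[
N(S)=\inf\left\{\frac{\tr K}{\lambda(K)}: K\text{ is separable and its range contains }S\right\}.
\]
Both costs increase with $S$, and $\dim S\le R(S)\le N(S)\le dk$. The first counts rank-one directions. The second also charges for their being badly conditioned.

\subsection{Rank-One Directions}
A path uses an edge at most once. So in an untied network $\partial_eF(w)=u_ev_e^\top$, where $u_e$ collects the paths from the inputs to the edge $e$ and $v_e$ collects those from $e$ to the outputs. The next lemma therefore applies.

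\begin{lemma}\label{lem:tangent}
Let $F$ be a smooth semialgebraic map from an open subset of $\R^p$ to $\R^{d\times k}$ whose partial derivatives all have rank at most one. Put $T_w=\operatorname{span}\{\partial_eF(w):e\le p\}$. For almost every $\Theta\in S$, \emph{every} $w$ with $F(w)=\Theta$ satisfies $S\subset T_w$. For such $w$ and any $\gamma_1,\dots,\gamma_p>0$, the operator $K=\sum_e\gamma_e\,\partial_eF(w)\inner{\partial_eF(w)}{\cdot}$ has
\[
\operatorname{rank}K=\dim T_w\ge R(S)\qquad\text{and}\qquad\tr K\ge N(S)\lambda(K).
\]
\end{lemma}
\begin{proof}
The set $F^{-1}(S)$ is semialgebraic, so it is a finite union of smooth manifolds $\mathcal M_i$. By Sard's theorem, the critical values of the maps $F:\mathcal M_i\to S$ form a null subset of $S$. Take $\Theta$ outside this set and let $F(w)=\Theta$. Then $w$ lies in some $\mathcal M_i$, and the derivative of $F$ maps the tangent space of $\mathcal M_i$ at $w$ onto $S$. Hence $S\subset T_w$. The operator $K$ is separable with range $T_w$, so the inequalities follow from the definitions.
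\end{proof}

The conclusion holds at every solution $w$, so we will not need to know which one is found by training.

\begin{example}
Let $\mathrm{SO}(2)$ rotate both inputs and outputs in $\R^2$. Then $S$ is spanned by $I$ and the quarter turn, and $\dim S=2$. It contains no matrix of rank one, but it lies in the span of $e_1e_1^\top$, $e_2e_2^\top$ and $(e_1-e_2)(e_1+e_2)^\top$. So $R(S)=3$, which is the familiar way to multiply complex numbers with three real products. An untied network must fit noise in one superfluous direction, whereas the dense layer fits it in two.
\end{example}

\section{The Two Costs of an Equivariant Layer}\label{sec:costs}
Write $r(a,b,c)=R(\R^{a\times b}\otimes I_c)$ for the rank of matrix multiplication with side lengths $a,b,c$.

\begin{proposition}\label{prop:costs}
Let $S$ be an equivariant layer for a compact group.
\begin{enumerate}
\item $N(S)=\sum_\rho d_\rho\dim S_\rho$.
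\item $R(S)>\dim S$ if and only if $\phi$ and $\psi$ have a common irreducible constituent with $d_\rho>1$.
\item $R(S)\le C_\eps(\dim S+d+k)^{\omega/2+\eps}$.
\item The layer $S^{(c)}=\R^{c\times c}\otimes S$ with $c$ channels has $R(S^{(c)})/\dim S^{(c)}\to1$ as $c\to\infty$. This part holds for every subspace $S$.
\end{enumerate}
\end{proposition}
\begin{proof}
1. If $A\in S_\rho$ then $A^\top A$ commutes with $\psi$ and is supported on the $\rho$-isotypic component. So the multiplicity of each non-zero singular value of $A$ is a multiple of $d_\rho$, and $\norm{A}_{\mathrm{op}}^2\le\norm{A}^2/d_\rho$. Let $u_\rho,v_\rho$ be the isotypic components of vectors $u,v$. Then $|\inner{A}{uv^\top}|\le\norm{u_\rho}\norm{v_\rho}\norm{A}/\sqrt{d_\rho}$, which gives
\[
\sum_\rho d_\rho\norm{\Pi_{S_\rho}(uv^\top)}^2\le\sum_\rho\norm{u_\rho}^2\norm{v_\rho}^2\le\norm{uv^\top}^2 .
\]
Now let $K$ be separable with range containing $S$, so that $K\succeq\lambda(K)\Pi_S$. Summing the last display over the terms of $K$,
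\[
\tr K\ge\sum_\rho d_\rho\tr(\Pi_{S_\rho}K)\ge\lambda(K)\sum_\rho d_\rho\dim S_\rho .
\]
For the reverse inequality, put $q=\dim D_\rho$. As $D_\rho$ is a division algebra closed under transposition, $\R^{d_\rho}$ is an orthogonal sum of $d_\rho/q$ subspaces of dimension $q$ that are invariant under $D_\rho$. In an adapted orthonormal basis $D_\rho$ is supported on $d_\rho q$ entries. Hence $S$ is supported on $\sum_\rho d_\rho\dim S_\rho$ entries, and the projection onto these entries is separable.

2. If all common constituents have $d_\rho=1$ then $R(S)\le N(S)=\dim S$. Conversely, $R(S)=\dim S$ means that $S$ is spanned by rank-one matrices. Ranks add over the blocks and every element of $S_\rho$ has rank divisible by $d_\rho$. So a rank-one element of $S$ lies in a block with $d_\rho=1$, and the other blocks must be zero.

3. Let $a\le b\le c$. Cutting the matrices into $a\times a$ blocks and using $a^2\le bc$ gives
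\[
r(a,b,c)\le\frac{4bc}{a^2}\,C_\eps a^{\omega+2\eps}\le4C_\eps(bc)^{\omega/2+\eps}.
\]
The space $S_\rho$ is a sum of at most four spaces $\R^{m_\rho\times m'_\rho}\otimes B$ with $B$ invertible. Therefore
\[
R(S_\rho)\le4\,r(m_\rho,m'_\rho,d_\rho)\le C_\eps(m_\rho m'_\rho+m_\rho d_\rho+m'_\rho d_\rho)^{\omega/2+\eps}.
\]
The brackets sum to at most $\dim S+d+k$ and the exponent is at least $1$.

4. For each element $B$ of a basis of $S$, the space $\R^{c\times c}\otimes B$ has rank $r(c,c,\operatorname{rank}B)$. This is $(1+o(1))c^2$ by the theorem of \citet{BD}. Sum over the basis.
\end{proof}

\begin{example}[Cyclic group]
For the regular representation of $C_d$, the layer multiplies polynomials modulo $z^d-1$. This polynomial has $\lfloor d/2\rfloor+1$ irreducible real factors, so $R(S)=d+\lfloor(d-1)/2\rfloor$ by the theorem of \citet{Winograd}. Every $d_\rho$ is at most $2$, so $N(S)\le2d$.
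\end{example}

\begin{example}[Symmetric group]\label{ex:sym}
For the regular representation of $S_m$ we have $d=k=\dim S=m!$ and $S_\rho=\R^{d_\rho\times d_\rho}\otimes I_{d_\rho}$. There are at most $2^m=d^{o(1)}$ irreducible representations and $\sum_\rho d_\rho^2=d$, so the largest has dimension $\delta=d^{1/2-o(1)}$. Thus $R(S)\ge r(\delta,\delta,\delta)\ge\delta^\omega$. Together with Proposition~\ref{prop:costs},
\[
R(S)=d^{\omega/2+o(1)},\qquad N(S)=\sum_\rho d_\rho^3=d^{3/2-o(1)}.
\]
\end{example}

\begin{example}[Local filters]
A periodic convolution with $c$ channels, $M$ positions and filter size $s$ is the space $S=\sum_{j\le s}\R^{c\times c}\otimes B_j$, where the $B_j$ are distinct shifts. Each summand is orthogonally equivalent to $\R^{c\times c}\otimes I_M$, which is an equivariant layer for $O(M)$. Also, $S$ lies inside the full equivariant layer of the translation group. Hence
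\[
r(c,c,M)\le R(S)\le s\,r(c,c,M),\qquad Mc^2\le N(S)\le2Mc^2 .
\]
\end{example}

\section{Generalisation Benefit over Untied Models}\label{sec:benefit}
Given rank-one matrices $A_e=u_ev_e^\top$, the model $F(w)=\sum_ew_eA_e$ is an untied network. It computes each $u_e^\top x$ with fixed weights, multiplies it by $w_e$, and sends the result to the outputs with fixed weights $v_e$. We call this a \emph{three-layer network}. In both of the following theorems, no untied network does much better than one of these.

\subsection{Least Squares}
For an untied linear network and $n\ge d$, let $\widehat F_n$ be any measurable minimiser of the squared training error over the closure of $F(\R^p)$. Let $\widehat\Theta_n$ be the minimiser over $S$.

\begin{theorem}\label{thm:ls}
Let $S$ be any non-zero subspace of $\R^{d\times k}$.
\begin{itemize}
\item For every untied linear network that covers $S$ and almost every $\Theta\in S$,
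\[
\liminf_{n\to\infty}\,n\,\E[\Delta(\widehat F_n,\widehat\Theta_n)]\ge\sigma^2(R(S)-\dim S).
\]
\item There is a three-layer network covering $S$ for which the limit exists and equals the right-hand side, for every $\Theta\in S$. It has $\E\norm{\widehat F_n-\Theta}^2\le\sigma^2R(S)/(n-d-1)$ for all $n>d+1$.
\end{itemize}
\end{theorem}

The proof also shows that $n\,\E\norm{\widehat\Theta_n-\Theta}^2\to\sigma^2\dim S$. So at high accuracy the best untied network needs $R(S)/\dim S$ times as many examples as the equivariant model. Call this ratio the \emph{gain} from weight sharing.

\begin{corollary}\label{cor:omega}
The gain of an equivariant layer exceeds $1$ exactly when $\phi$ and $\psi$ share an irreducible constituent of dimension greater than one. It tends to $1$ as the number of channels grows. For convolutions on finite groups, the following are equivalent.
\begin{enumerate}
\item For some $\alpha>0$ there are arbitrarily large groups $\G$ with gain at least $|\G|^\alpha$.
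\item $\omega>2$.
\end{enumerate}
\end{corollary}
\begin{proof}
The first two claims are parts 2 and 4 of Proposition~\ref{prop:costs}. For convolution on $\G$ we have $\dim S=d=k=|\G|$, so by part 3 the gain is at most $C_\eps|\G|^{\omega/2-1+\eps}$. Example~\ref{ex:sym} attains this exponent.
\end{proof}

Against a dense layer, the corresponding ratio is $|\G|$. Against the best untied network it is $O(|\G|^{0.186})$ by \citet{Alman}, and the bound $\omega\le9/4$ in a recent preprint \citep{OpenAI} lowers this to $|\G|^{1/8+o(1)}$.

\begin{proof}[Proof of Theorem~\ref{thm:ls}]
Let $\mathbf X\in\R^{n\times d}$ and $\boldsymbol\xi\in\R^{n\times k}$ have the training inputs and noise vectors as rows.

\paragraph{Subspaces}
Consider least squares over a subspace $T$ containing $\Theta$, with $n>d+1$. Let $H$ be the operator $A\mapsto\mathbf X^\top\mathbf XA$, and use the subscript $T$ for the compression of an operator to $T$. Given $\mathbf X$, the estimate is unbiased with covariance $\sigma^2(H_T)^{-1}$. Jensen's inequality gives $\E\tr(H_T)^{-1}\ge\dim T/n$. In the other direction, $(H_T)^{-1}\preceq(H^{-1})_T$ and $\E[H^{-1}]=I/(n-d-1)$. The expected excess error therefore lies between
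\begin{equation}\label{eq:subspace}
\frac{\sigma^2\dim T}{n}\qquad\text{and}\qquad\frac{\sigma^2\dim T}{n-d-1}.
\end{equation}
Apply this to $T=S$ and to the span of $R(S)$ rank-one matrices containing $S$. This proves the second claim.

\paragraph{General Networks}
Take $\Theta$ as in Lemma~\ref{lem:tangent} and $w$ with $F(w)=\Theta$. Let $V$ be the closure of $F(\R^p)$ and define the cone
\[
\mathcal C=\{h:\dist(\Theta+th,V)/t\to0\text{ as }t\downarrow0\},
\]
which contains $T_w$. The ratio in this definition is a bounded semialgebraic function of $t$, so it has a limit. Hence $h\in\mathcal C$ as soon as the ratio tends to zero along one sequence.

Put $\Sigma_n=\mathbf X^\top\mathbf X/n$ and $Z_n=\mathbf X^\top\boldsymbol\xi/\sqrt n$. The matrix $h_n=\sqrt n(\widehat F_n-\Theta)$ minimises
\[
q_n(h)=\inner{h}{\Sigma_nh}-2\inner{h}{Z_n}\quad\text{over}\quad\sqrt n(V-\Theta).
\]
In distribution $(\Sigma_n,Z_n)\to(I,Z)$, where $Z$ has independent $\mathcal N(0,\sigma^2)$ entries. Since $q_n(h_n)\le q_n(0)=0$, the sequence $h_n$ is tight. Take a subsequence that realises $\liminf\E\norm{h_n}^2$. By passing to a further subsequence and using Skorokhod's representation, we may assume that $(\Sigma_n,Z_n,h_n)\to(I,Z,h)$ almost surely. Then $h\in\mathcal C$ by the previous paragraph.

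Each $h'\in\mathcal C$ is a limit of points of $\sqrt n(V-\Theta)$. So $h$ minimises $q(h')=\norm{h'}^2-2\inner{h'}{Z}$ over $\mathcal C$. Comparing $h$ with its positive multiples gives $\inner hZ=\norm h^2$. Comparing it with $\Pi_{T_w}Z$ then gives
\[
\norm h^2=-q(h)\ge-q(\Pi_{T_w}Z)=\norm{\Pi_{T_w}Z}^2 .
\]
By Fatou's lemma and Lemma~\ref{lem:tangent}, $\liminf\E\norm{h_n}^2\ge\sigma^2\dim T_w\ge\sigma^2R(S)$. Subtracting the error of $\widehat\Theta_n$, given by~\eqref{eq:subspace}, proves the first claim.
\end{proof}

\subsection{Stochastic Gradient Descent}
A network that comes close to the rank must pay for it in conditioning. By Lemma~\ref{lem:tangent}, $\dim T_w$ multiplied by the condition number of $K$ on its range is at least $N(S)$, however the weights are rescaled. We now show that SGD converts this into test error.

Fix an initialisation $w^1$, rates $\gamma_e>0$ and step sizes $\eta_t=(t+t_0)^{-a}$, where $t_0\ge0$ and $a\in(\frac12,1]$. With a fresh example at each step, the update is
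\[
w^{t+1}_e=w^t_e-\gamma_e\eta_t\,\frac{\partial}{\partial w_e}\tfrac12\norm{F(w^t)^\top X_t-Y_t}^2 .
\]
We measure the test error along the trajectory by
\[
\mathcal E=\limsup_{n\to\infty}\frac1{\log n}\sum_{t\le n}\norm{F(w^t)-\Theta}^2 .
\]
An excess error of $C/t$ after $t$ examples corresponds to $\mathcal E=C$.

\begin{theorem}\label{thm:sgd}
Let $S$ be any non-zero subspace of $\R^{d\times k}$.
\begin{itemize}
\item For every untied linear network, almost every $\Theta\in S$ and every choice of $w^1,\gamma,t_0,a$, almost surely on the event that the weights stay bounded,
\[
\mathcal E\ge\sigma^2\max\{R(S),\,N(S)/4\}.
\]
\item For every $\eps>0$ there is a three-layer network on which SGD with $a=1$ and $\gamma_e=1$ converges and has $\mathcal E\le\sigma^2(N(S)+\eps)$, almost surely and for every $\Theta\in S$.
\item With the same steps, the shared model parameterised by an orthonormal basis of $S$ has $\mathcal E=\sigma^2\dim S$ almost surely.
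\end{itemize}
\end{theorem}

For an equivariant layer, then, the gain under SGD is within a factor of $4$ of the average of $d_\rho$ over the parameters. It is $|\G|^{1/2-o(1)}$ for convolution on the symmetric group and of order $M/s$ for local filters, whatever the value of $\omega$.

The weights may move far from their initial values, and the minima of the loss may be degenerate. We handle both with the following identity, which is proved in Appendix~\ref{sec:energy}. Write
\[
E_t=F(w^t)-\Theta,\qquad Q_n=\sum_{t\le n}\norm{E_t}^2,\qquad b_n=\sum_{t\le n}\eta_t,\qquad g_t=X_tX_t^\top E_t-X_t\xi_t^\top .
\]
The update reads $w_e^{t+1}=w_e^t-\gamma_e\eta_t\inner{\partial_eF(w^t)}{g_t}$, and $g_t$ has conditional mean $E_t$ given the past.

\begin{lemma}\label{lem:energy}
Let $F$ be any polynomial map. Put $\beta=1$ if $a=1$ and $\beta=0$ otherwise. Almost surely on the event that $w^t$ converges to some $w$ with $F(w)=\Theta$, all symmetric operators $B$ satisfy
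\begin{equation}\label{eq:energy}
\sum_{t\le n}\inner{E_t}{B(2K-\beta I)E_t}+\frac{\inner{E_{n+1}}{BE_{n+1}}}{\eta_n}=\sigma^2\tr(KBK)\,b_n+o(Q_n+b_n),
\end{equation}
where $K=\sum_e\gamma_e\,\partial_eF(w)\inner{\partial_eF(w)}{\cdot}$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:sgd}]
For the first claim take $\Theta$ as in Lemma~\ref{lem:tangent}. We may work on the event that the weights are bounded and $Q_n=O(\log n)$, since $\mathcal E=\infty$ when the second condition fails.

\paragraph{Convergence}
By Cauchy--Schwarz, the sum of $\eta_t\norm{E_t}$ over $2^j\le t<2^{j+1}$ is $O(2^{j(1/2-a)}\sqrt j)$. So the conditional means of the increments of $w^t$ are summable. Their conditional variances are $O(\eta_t^2)$, which is also summable. Hence $w^t$ converges to some $w$, and $F(w)=\Theta$ because $Q_n=o(n)$. Lemmas~\ref{lem:tangent} and~\ref{lem:energy} now apply. In particular $K\neq0$.

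We have $Q_n=O(b_n)$ and $b_n\to\infty$, so $\norm{E_{n+1}}^2/\eta_n$ is bounded along some subsequence. Along it, \eqref{eq:energy} becomes
\begin{equation}\label{eq:balance}
\frac1{b_n}\sum_{t\le n}\inner{E_t}{B(2K-\beta I)E_t}\longrightarrow\sigma^2\tr(KBK).
\end{equation}

\paragraph{Lower Bound}
Taking $B=I$ in~\eqref{eq:balance} shows that $b_n=O(Q_n)=O(\log n)$ along the subsequence. So $a=1$, $\beta=1$ and $b_n\sim\log n$. Let $\lambda_1,\dots,\lambda_r$ be the non-zero eigenvalues of $K$. When $B$ is the projection onto an eigenvector for $\lambda_i$, the left side of~\eqref{eq:balance} is a non-negative multiple of $2\lambda_i-1$ and the limit is positive. So $\lambda_i>\frac12$ for every $i$.

We may therefore let $B$ equal $(2K-I)^{-1}$ on the range of $K$ and zero on its kernel. Then $B(2K-I)$ is an orthogonal projection, and
\[
\mathcal E\ge\sigma^2\sum_{i\le r}\frac{\lambda_i^2}{2\lambda_i-1}\ge\sigma^2\max\{r,\tfrac12\tr K\}.
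\]
By Lemma~\ref{lem:tangent}, $r\ge R(S)$ and $\tr K\ge N(S)\lambda(K)>N(S)/2$. This proves the first claim.

\paragraph{Upper Bounds}
Let $F(w)=\sum_ew_eA_e$, where $K=\sum_eA_e\inner{A_e}{\cdot}$ has $\lambda(K)=1$ and range containing $S$. Take $a=1$ and $\gamma_e=1$. Let $w^*$ be the solution of $F(w)=\Theta$ nearest to $w^1$. The vector $w^t-w^*$ stays orthogonal to the kernel of $F$, so $U_t=\norm{w^t-w^*}^2\le\norm{E_t}^2$. Hence, for some constant $C$,
\[
\E[U_{t+1}\mid\text{past}]\le U_t-2\eta_tU_t+C\eta_t^2(1+U_t).
\]
By the Robbins--Siegmund theorem $U_t$ converges and $\sum_t\eta_tU_t<\infty$. So $w^t\to w^*$.

Apply~\eqref{eq:energy} with the last choice of $B$ above. Each $E_t$ lies in the range of $K$, so the first term is $Q_n$. The second term is non-negative. This gives $\mathcal E\le\sigma^2\sum_i\lambda_i^2/(2\lambda_i-1)$, and~\eqref{eq:balance} then gives equality. Since every $\lambda_i\ge1$, the sum is at most $\tr K$. The second claim follows on choosing $K$ separable with $\tr K\le N(S)+\eps$, and the third on choosing $K=\Pi_S$.
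\end{proof}

Averaging the iterates \citep{PJ}, or tuning the schedule to a known horizon \citep{Ge}, removes most of the asymptotic cost of ill-conditioning, so Theorem~\ref{thm:sgd} should not be expected to cover these methods. They still pay at finite $n$, at least when the model is affine in its weights. This case includes three-layer networks and the linearisation of any untied linear network. Put $\mu=\min\{\norm A^2/\norm A_{\mathrm{op}}^2:0\ne A\in S\}$.

\begin{proposition}\label{prop:finite}
Let $F(w)=F_0+\sum_ew_eA_e$, where each $A_e$ has rank at most one. Run $n$ steps of SGD from $w=0$ with any deterministic step sizes $\eta_{t,e}\ge0$ such that $\sum_e\eta_{t,e}A_e^\top A_e\preceq I_k$ for all $t$. Let $\widehat F$ be any fixed convex combination of the iterates $F(w^t)$. If $\Theta$ is uniform on a sphere in $S$ centred at the origin, then
\[
\E\norm{\widehat F-\Theta}^2\ge\norm\Theta^2\left(1-\sqrt{\frac{nk}{\mu\dim S}}\right)_+^2 .
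\]
\end{proposition}

The condition on the steps says that, averaged over the input, an update does not overshoot the residual on its own example. For $S=\R^{m\times m}\otimes I_m$ we have $\mu=m$ and $\dim S=k$, so reaching relative error $\frac14$ takes at least $m/4$ examples. For the shared model, one example already supplies $m$ observations of a regression in dimension $m$.

\begin{proof}
Let $K_t=\sum_e\eta_{t,e}A_e\inner{A_e}{\cdot}$, so $\tr K_t\le k$. As $A_e$ has rank at most one, $\inner{A_e}{B}^2\le\tr(BA_e^\top A_eB^\top)$ for all $B$, and hence $0\preceq K_t\preceq I$. For the same reason $\norm{\Pi_SA_e}^2\le\norm{A_e}^2/\mu$, which gives
\[
\E\inner{\Theta}{K_t\Theta}=\norm\Theta^2\,\frac{\tr(\Pi_SK_t)}{\dim S}\le\frac{k\norm\Theta^2}{\mu\dim S}.
\]
Put $L_t=(I-K_t)\cdots(I-K_1)$ and $\delta_t=\Theta-L_t\Theta$, so that $\delta_0=0$ and $\delta_t=(I-K_t)\delta_{t-1}+K_t\Theta$. In an eigenbasis of $K_t$, convexity of the square gives $\norm{\delta_t}^2\le\norm{\delta_{t-1}}^2+\inner\Theta{K_t\Theta}$. Thus $\E\norm{\delta_t}^2\le nk\norm\Theta^2/(\mu\dim S)$ for all $t\le n$.

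Finally, $\E[\widehat F\mid\Theta]-\Theta=L(F_0-\Theta)$ for a convex combination $L$ of $L_0,\dots,L_n$. Since $\Theta$ has mean zero, $\E\norm{\widehat F-\Theta}^2\ge\E\norm{L\Theta}^2$. The triangle inequality in $L^2$ completes the proof.
\end{proof}

\section{Neural Networks}\label{sec:nn}
\subsection{Equivariant Networks without Weight Sharing}
Each equivariant layer of a non-linear network can be replaced by a three-layer untied network. By Proposition~\ref{prop:costs}, for wide layers this multiplies the number of trainable weights by only $1+o(1)$. However, the group is then hidden in the fixed weights. We now count every weight and give the competitor no knowledge of the group.

An \emph{untied ReLU network} is defined as before, except that nodes may have a bias and may apply a ReLU. Let $\mathcal H(W,L)$ be the class of real-valued functions computed by such networks, on any graph, with at most $W$ edges and biases in total and at most $L\ge1$ ReLUs on any path.

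By a \emph{group convolutional network} we mean a ReLU network whose layers are sums of $c_1,c_2,\dots$ copies of the regular representation of a finite group $\G$, with equivariant affine maps between them and an invariant affine readout. Up to a constant factor it has $P=\sum_lc_lc_{l+1}|\G|$ parameters. At fixed depth, \citet{EZ} bound the VC dimension of one such architecture by $O(P\log P)$.

\begin{theorem}\label{thm:relu}
\leavevmode
\begin{enumerate}
\item Every group convolutional network with $P$ parameters and at most $L$ hidden layers, for every finite group, lies in $\mathcal H(W,L)$ with $W=C_\eps P^{\omega/2+\eps}$. On $\R^d$, the signs of the functions in $\mathcal H(W,L)$ have VC dimension $O(LW\log(W+d))$.
\item Let $S$ be any subspace of $\R^{d\times k}$. For almost every $\Theta\in S$, every untied ReLU network of any depth that computes
\[
f_\Theta(x,z)=\norm{\Theta^\top x-z}_1\qquad\text{on }\R^d\times\R^k
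\]
has at least $R(S)$ weights.
\end{enumerate}
Consequently, for each $L\ge1$, the least $W$ for which the inclusion in part 1 holds is $P^{\omega/2+o(1)}$.
\end{theorem}

The class $\mathcal H(W,1)$ can fit any labelling of $\Omega(W)$ points on a line. So at fixed depth, the smallest of these classes that contains all group convolutional networks has VC dimension $P^{\omega/2+o(1)}$. Sparsity alone matches the capacity of equivariant networks, up to a factor $P^{o(1)}$, if and only if $\omega=2$.

\begin{proof}
1. A layer consists of $c_lc_{l+1}$ convolutions on $\G$. Each convolution is a Fourier transform, followed by multiplication by a fixed $\delta\times\delta$ matrix for each complex irreducible representation of dimension $\delta$, followed by the inverse transform.

By \citet{Umans}, the transform is computed by a linear network with $C_\eps|\G|^{\omega/2+\eps}$ edges. Reversing the edges gives its transpose, which is the inverse transform up to rescaling and reordering of coordinates. The matrix products take $\sum C_\eps\delta^{\omega+2\eps}\le C_\eps|\G|^{\omega/2+\eps}$ edges, because $\sum\delta^2=|\G|$. A complex edge costs four real ones, and the biases and readout add $O(P)$. The total is at most $C_\eps P|\G|^{\omega/2-1+\eps}\le C_\eps P^{\omega/2+\eps}$, and no ReLU has been added. The VC bound is a standard count, given in Appendix~\ref{sec:vc}.

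2. There are countably many architectures, so it is enough to fix one and treat all of its $p$ weights as variables. For each set $J$ of ReLU nodes, form an affine network by replacing the ReLUs in $J$ with the identity and the others with zero. Let $\mathcal P_J$ be the polyhedron of inputs on which the pre-activations of this affine network are non-negative at the ReLU nodes in $J$ and non-positive at the others. These polyhedra cover the input space, and on $\mathcal P_J$ the ReLU network agrees with the affine one.

Suppose that the weights $w$ compute $f_\Theta$. Fix $x$ and choose $J$ with $(x,\Theta^\top x)\in\mathcal P_J$. On the polyhedron $\{z:(x,z)\in\mathcal P_J\}$, the function $f_\Theta(x,\cdot)$ is affine and has the unique minimiser $\Theta^\top x$. This point is therefore a vertex. So there is a set $I$ of $k$ nodes whose pre-activations vanish there and have linearly independent gradients in $z$. Write these pre-activations as $A(w)x+B(w)z+b(w)$. Then $B(w)$ is invertible and
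\[
\Theta^\top x=-B(w)^{-1}(A(w)x+b(w)).
\]
There are finitely many pairs $(I,J)$, and $\R^d$ is not a finite union of proper affine subspaces. So for one pair this equation holds for all $x$. For that pair $\Theta^\top=\Phi(w)$, where $\Phi=-B^{-1}A$.

The map $\Phi$ is smooth and semialgebraic on $\{\det B\ne0\}$, and
\[
\partial_e\Phi=-B^{-1}\,\partial_e\begin{pmatrix}A&B\end{pmatrix}\begin{pmatrix}I_d\\\Phi\end{pmatrix}.
\]
The matrix $(A\ B)$ is computed by an untied linear network, so this derivative has rank at most one. Apply Lemma~\ref{lem:tangent} to each of the finitely many maps $\Phi^\top$. For $\Theta$ outside a null set, the existence of $w$ forces $p\ge\dim T_w\ge R(S)$.

For the last statement, let $S$ be convolution on $S_m$. Then $f_\Theta$ is a group convolutional network with two input channels and one hidden layer of two channels, so it has $4\,m!$ parameters. Choose the largest $m$ with $4\,m!\le P$. Then $m!=P^{1-o(1)}$, and Example~\ref{ex:sym} gives $R(S)\ge P^{\omega/2-o(1)}$.
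\end{proof}

\subsection{Open Questions}
\paragraph{Approximate Representation}
Theorems~\ref{thm:ls} and~\ref{thm:relu} require the untied network to represent the target exactly, and Theorems~\ref{thm:ls} and~\ref{thm:sgd} fix the network as $n\to\infty$. A network chosen for a given $n$ could accept some bias. Can it improve on the exponent $\omega/2$? Already for three-layer networks, this asks whether the matrix multiplication tensor has a good Frobenius approximation of much smaller rank.

\paragraph{Training Non-Linear Networks}
Our lower bounds on test error are for linear networks. Theorem~\ref{thm:relu} concerns size and capacity, and it provides no efficient way to find the sparse network. An analogue of Theorem~\ref{thm:sgd} for non-linear networks would need further assumptions, because a non-linear unit can multiply two signals and thereby imitate a shared weight. It would be interesting to know which natural assumptions exclude this.

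\appendix
\section{Useful Facts}\label{sec:facts}
\subsection{Algebraic Complexity}
The following can be found in \citet[Chapters 13--15]{BCS}. The function $r(a,b,c)$ is symmetric in its arguments. The exponent $\omega$ is the same over $\R$ and $\mathbb C$, and $m^\omega\le r(m,m,m)\le C_\eps m^{\omega+\eps}$. Two $m\times m$ matrices can be multiplied with $C_\eps m^{\omega+\eps}$ arithmetic operations in total. An arithmetic circuit that computes a linear map can be converted into a linear network of proportional size.

We also use three specific results.
\begin{itemize}
\item For each fixed $q$, $r(c,c,q)=c^2+o(c^2)$ as $c\to\infty$ \citep{BD}.
\item Over $\R$, multiplication modulo a polynomial of degree $d$ with $t$ distinct irreducible factors has rank $2d-t$ \citep{Winograd}.
\item The Fourier transform of any finite group $\G$ can be computed with $C_\eps|\G|^{\omega/2+\eps}$ arithmetic operations over $\mathbb C$ \citep{Umans}.
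\end{itemize}

\subsection{Semialgebraic Sets}
Semialgebraic sets are preserved by closure and by images and preimages under semialgebraic maps. Each is a finite union of smooth manifolds. A bounded semialgebraic function on $(0,1)$ has a limit at $0$. See \citet{BCR}. By Warren's bound \citep{Warren}, $q\ge p$ polynomials of degree at most $D$ in $p$ variables take at most $(CDq/p)^p$ sign patterns, for an absolute constant $C$.

\subsection{Probability}
If $\mathbf X\in\R^{n\times d}$ has independent standard normal entries and $n>d+1$, then $\E[(\mathbf X^\top\mathbf X)^{-1}]=I/(n-d-1)$; see \citet[Appendix A]{EZ}.

A square-integrable martingale with predictable variation $V_n$ converges almost surely on $\{V_\infty<\infty\}$ and is $o(V_n)$ almost surely on $\{V_\infty=\infty\}$ \citep[Chapter 12]{Williams}.

If non-negative adapted sequences satisfy $\E[U_{t+1}\mid\text{past}]\le(1+\alpha_t)U_t+\alpha'_t-Z_t$ with $\sum_t(\alpha_t+\alpha'_t)<\infty$, then almost surely $U_t$ converges and $\sum_tZ_t<\infty$ \citep{RS}.

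\section{Additional Proofs}
\subsection{Proof of Lemma~\ref{lem:energy}}\label{sec:energy}
The identity is linear in $B$. So it suffices to prove it for each member of a deterministic basis, after which it holds for all $B$ at once, including those that depend on $K$. The martingale increments below are polynomials in Gaussian variables and so are square integrable. All estimates are made on the event in the statement, and the implied constants may be random.

Let $K_t$ be defined as $K$ is, with $w^t$ in place of $w$. Then $K_t\to K$ and $E_t\to0$. Gaussian tails and the Borel--Cantelli lemma give $\norm{g_t}=O(\log t)$, so $\eta_t\norm{g_t}\to0$. The conditional fourth moments of $g_t$ are bounded, and its conditional second moment operator tends to $\sigma^2I$.

The weights are bounded, so Taylor's theorem gives $E_{t+1}=E_t-\eta_tK_tg_t+O(\eta_t^2\norm{g_t}^2)$. With $\varphi_t=\inner{E_t}{BE_t}$, it follows that
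\begin{equation}\label{eq:step}
\frac{\varphi_{t+1}-\varphi_t}{\eta_t}=-2\inner{E_t}{BK_tg_t}+\eta_t\inner{K_tg_t}{BK_tg_t}+o(\eta_t\norm{g_t}^2).
\end{equation}
We sum over $t\le n$ and treat each part in turn.

\paragraph{Left Side}
We have $\eta_t^{-1}-\eta_{t-1}^{-1}\to\beta$ and $\varphi_t=O(\norm{E_t}^2)$. Summation by parts gives
\[
\frac{\varphi_{n+1}}{\eta_n}-\beta\sum_{t\le n}\varphi_t+o(Q_n)+O(1).
\]

\paragraph{First Term}
The martingale $\sum_{t\le n}\inner{E_t}{BK_t(g_t-E_t)}$ has predictable variation $O(Q_n)$, so it is $o(Q_n)+O(1)$. Since $K_t\to K$, the first term of~\eqref{eq:step} sums to
\[
-2\sum_{t\le n}\inner{E_t}{BKE_t}+o(Q_n)+O(1).
\]

\paragraph{Remaining Terms}
The conditional mean of the second term of~\eqref{eq:step} is $\eta_t(\sigma^2\tr(KBK)+o(1))$. Its conditional variance is $O(\eta_t^2)$, which is summable. So this term sums to $\sigma^2\tr(KBK)b_n+o(b_n)$. The same argument shows that $\sum_{t\le n}\eta_t\norm{g_t}^2=O(b_n)$, so the remainder sums to $o(b_n)$.

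Since $b_n\to\infty$, combining the three parts gives~\eqref{eq:energy}. \qed

\subsection{The VC Bound in Theorem~\ref{thm:relu}}\label{sec:vc}
We follow the counting argument of \citet{Bartlett}. There are $2^{O(W\log(W+d))}$ architectures. Fix one of them and $m$ inputs. Define the level of a ReLU node to be the largest number of ReLUs on a path that ends at it.

Once the signs at all lower levels are fixed on the $m$ inputs, the pre-activations at the next level are at most $mW$ polynomials of degree at most $W$ in at most $W$ weights. By Warren's bound they take at most $(CmW)^W$ sign patterns. Apply this to each of the $L$ levels and then to the output. If the inputs are shattered, then
\[
2^m\le2^{O(W\log(W+d))}(CmW)^{(L+1)W}.
\]
We may assume that $L\le W$, so $m=O(LW\log(W+d))$. \qed

\end{document}
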